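# Calibration to American calls and puts is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

### One stock, a constant positive interest rate, and the Max-Plus martingale

**Abstract**

Given finitely many quotes for American calls and puts on one stock, we ask whether some martingale model reproduces them within a tolerance. The stock pays no dividend, the interest rate is a fixed positive rational, and models may jump and carry any filtration. For European options this question is a linear program. We prove that for American options it is PSPACE-complete, when the data have inverse polynomial precision and one must distinguish an error at most $\varepsilon$ from an error at least $2\varepsilon$. We also construct lists of size polynomial in $m$ which can be fitted, but by no Markov chain with fewer than $2^{m-1}$ states. The Max-Plus martingale of El Karoui and Meziou is used to extract a hidden random variable from an arbitrary calibrated model.

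**Key words:** American options, static arbitrage, convex order, Max-Plus decomposition, calibration, computational complexity.

## 1 Introduction

The capital needed to keep a fund above both a stock and a fixed level, at every date up to a horizon, is the price of the stock plus that of an American put. Such options are traded at many strikes and maturities. The seller of a guarantee therefore needs a model that agrees with their prices, and the first question is whether such a model exists.

For European options, the convex order gives the answer. The prices at one maturity describe a probability law. These laws come from a martingale exactly when they increase in convex order, and the martingale can be chosen Markov [Str65, Kel72]. For finitely many quotes this yields a short list of linear inequalities [CM05, DH07], so that arbitrage can be detected and repaired by linear programming [CRW20].

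The work of El Karoui and Meziou [EKM06, EKM08] suggests that American options might obey a similar theory. Above a supermartingale floor, they construct a martingale whose terminal value is least in convex order. The American calls on the floor, for all strikes, are European calls on this terminal value. Thus one maturity is again described by one law.

Other results point the same way. Cox and Hoeggerl [CH16] obtain explicit consistency conditions for American and European puts with a common maturity. Given European prices at several maturities, Hobson and Neuberger [HN16] compute the highest price of one American claim by a linear program, and show the importance of the filtration. An explicit two-period solution is in [HNo19], and a general duality with traded American options is in [BZ19]. To our knowledge, neither a tractable criterion nor a complexity classification was known for American quotes at several maturities.

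We show that this problem is PSPACE-complete for every fixed rational interest rate $r>0$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, inconsistency cannot always be certified by a short, efficiently checkable condition such as a violated butterfly or calendar inequality. We also show, without any complexity assumption, that calibrated models may need exponentially many states. These are worst-case results. They use both calls and puts, an unbounded number of maturities, and a tolerance that is inverse polynomial in the number of options.

Earlier hardness results concern many underlying assets [BP02] or options written on other options [BPa14]. Here there is one asset, and the contracts are plain calls and puts. The difficulty lies in choosing the filtration: some quotes force a piece of information to be known by a given date, while others force it to remain unknown. We use such quotes to encode a game against nature [Pap85].

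Section 2 states the results and gives the polynomial space algorithm. Section 3 translates conditions on a sequence of random bits into option quotes. Section 4 applies this translation, first to independent bits and then to arbitrary problems in PSPACE.

## 2 Martingale calibration problem

### 2.1 Market framework

Fix a rational number $r>0$. A *model* with spot $s_0$ is a filtered probability space satisfying the usual conditions, with a nonnegative càdlàg process $S$ such that $S_0=s_0$ and $X_t=e^{-rt}S_t$ is a martingale. The filtration may be larger than that of $S$, and $\mathcal F_0$ need not be trivial. We write $\mathbf E_t$ for $\mathbf E[\,\cdot\mid\mathcal F_t]$.

The American put with maturity $T$ and strike $K$ has price
$$A(T,K)=\sup_{\tau\le T}\mathbf E\,(Ke^{-r\tau}-X_\tau)^+ .$$
Early exercise of the American call brings no gain. With $k=Ke^{-rT}$, its price is
$$C(T,K)=s_0-k+\mathbf E\,(k-X_T)^+ . \tag{1}$$
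A call quote is therefore equivalent to a quote for the European put with *discounted strike* $k$.

Restricting exercise to a grid of mesh $\Delta$ containing $0$ and $T$ lowers $A(T,K)$ by at most $rK\Delta$. To see this, round $\tau$ up to the grid and apply Jensen's inequality.

**Definition 2.1.** *A **quote list of size** $n$ consists of a spot $s_0>0$, a tolerance $\varepsilon>0$, and at most $n$ American calls and puts, with maturities $T_a>0$, strikes $K_a>0$ and quotes $q_a$. All these numbers are multiples of $1/n$ in $[0,n]$, and $n$ is written in unary.*

*The **error** of a model with prices $\pi_a$ is $\max_a|\pi_a-q_a|$. Its infimum over all models with spot $s_0$ is denoted by $\mathrm{err}$.*

Models can be mixed at time $0$, so their price vectors form a convex set. By separation,
$$\mathrm{err}=\max_{\sum_a|w_a|\le1}\ \inf_{\text{models}}\ \sum_a w_a(\pi_a-q_a).$$
Thus $\mathrm{err}$ also measures static arbitrage. It is the largest amount by which a normalized buy-and-hold portfolio is underpriced in every model.

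### 2.2 Convex order and the Max-Plus martingale

The *put curve* of a law $\lambda$ on $\mathbb R_+$ is $P(k)=\int(k-x)^+\lambda(dx)$. Every nonnegative, convex, piecewise linear function with $P(0)=0$ and $P(k)=k-1$ for large $k$ is the put curve of a finitely supported law with mean $1$. By Strassen's theorem [Str65], any finite sequence of such curves that increases pointwise gives the marginals of a martingale.

We need the following consequence of the Max-Plus decomposition. For $H=0$, it is the discrete-time form of the American option formula of [EKM06, Proposition 2.2]; see also [BF03, BEK04].

**Lemma 1.** *Let $Z$ be a bounded supermartingale indexed by finitely many dates. There is a bounded random variable $M$ such that, for every real $u$ and every integrable $H$,*
$$\mathbf E\big[(M+u+H)\mathbf 1_{M+u>0}\big]\ \le\ \sup_\tau\mathbf E\,(Z_\tau+u+\mathbf E_\tau H)^+\ \le\ \mathbf E\,(M+u+H)^+ . \tag{2}$$

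*Proof.* Number the dates $0,\dots,d$. We construct backwards an adapted process $L$, with values in $[-\infty,\infty)$, such that $Z_t=\mathbf E_tL_t^*$, where $L_t^*=\max_{s\ge t}L_s$.

Put $L_d=Z_d$. Given $L_{t+1}^*$, use a regular conditional distribution to define $\ell\mapsto\mathbf E_t[\ell\vee L^*_{t+1}]$. This function is continuous and nondecreasing. It equals $\mathbf E_tZ_{t+1}\le Z_t$ at $-\infty$, and it tends to $+\infty$. Let $L_t$ be the largest point at which it equals $Z_t$. Then $L_t\le Z_t$, so $M=L_0^*$ is bounded.

Since $\mathbf E_tM\ge Z_t$, Jensen's inequality gives the upper bound. For the lower bound, let $\sigma$ be the first date with $L_t+u>0$, or $d$ if there is none. The event $\{M+u>0\}$ belongs to $\mathcal F_\sigma$. On this event $M=L^*_\sigma$, hence $Z_\sigma=\mathbf E_\sigma M$. Take $\tau=\sigma$. $\square$

### 2.3 Main results

**Theorem 2.1.** *Fix a rational $r>0$. The following promise problem is PSPACE-complete under polynomial-time many-one reductions: given a quote list, decide whether $\mathrm{err}\le\varepsilon$ or $\mathrm{err}\ge2\varepsilon$.*

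*It remains hard when maturities are at most $2$, the spot and strikes are bounded by a constant depending on $r$, and in the first case an error at most $\varepsilon$ is achieved on a finite probability space with trivial $\mathcal F_0$.*

PSPACE is closed under complement. Hence polynomially checkable certificates, for either of the two answers, would imply $\mathrm{NP}=\mathrm{PSPACE}$.

**Theorem 2.2.** *Fix a rational $r>0$. For every $m\ge1$ there is a quote list of size polynomial in $m$ with the following properties.*

1. *Some model has error at most $\varepsilon$.*
2. *In every model with error at most $2\varepsilon$, the conditional law of $(S_t)_{t\ge1}$ given $\mathcal F_1$ takes at least $2^{m-1}$ values.*

*In particular, if the price in such a model is a function of time and of a chain that is Markov in the model's filtration, this chain has at least $2^{m-1}$ states.*

### 2.4 Resolution in polynomial space

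**Proposition 2.1.** *The problem of Theorem 2.1 can be solved in polynomial space.*

*Proof.* By repeating options we may assume there are exactly $n$. Replace calls by European puts, using (1). Take a time grid $0,\Delta,\dots,d\Delta$ containing the maturities, and a number $\alpha$ such that $1/(n\alpha)$ is an integer. Let $D_t\in[0,1]$ be a rational within $\alpha$ of $e^{-rt\Delta}$.

For $z\in[0,n]$ and $v\in[0,n]^n$, define the coordinate $a$ of $\Phi_t(z,v)$ as follows:

- after the maturity of option $a$, it is $0$;
- at its maturity, it is $(K_aD_t-z)^+$;
- before its maturity, it is $v_a$ for a European put and $v_a\vee(K_aD_t-z)^+$ for an American put.

This is the dynamic programming map. It is $1$-Lipschitz for the supremum norm.

Put $\mathcal D_{d+1}=\{0\}$. Let $\mathcal D_t$ consist of the points $(z,u)\in(\alpha\mathbb Z\cap[0,n])^{1+n}$ for which some $(z',v)$ in the convex hull of $\mathcal D_{t+1}$ satisfies
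$$z'\le z+\alpha,\qquad |u-\Phi_t(z,v)|_\infty\le2\alpha . \tag{3}$$
Let $\mathcal E$ be the convex hull of $\{u:(s_0,u)\in\mathcal D_0\}$. We claim that the Hausdorff distance between $\mathcal E$ and the set of model price vectors is at most $rn\Delta+O(n^2d\alpha)$.

Given a model, the process $Z=X\wedge n$ is a supermartingale with the same put payoffs as $X$. Compute the option values on the grid by the maps $\Phi_t$, and round these values and $Z_t$ down to multiples of $\alpha$. By backward induction, the rounded vector belongs to $\mathcal D_t$ almost surely: in (3), take for $(z',v)$ the conditional mean of the next rounded vector. This proves one half of the claim.

Conversely, a point of $\mathcal E$ unfolds into a finite tree carrying processes $(z_t,u_t)$, with $\mathbf E_tz_{t+1}\le z_t+\alpha$. The option values computed from $z$ differ from $u$ by at most $2\alpha(d+1)$. The process
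$$Z_t=\frac{s_0}{s_0+d\alpha}\,\big(z_t+(d-t)\alpha\big)$$
is a nonnegative supermartingale starting at $s_0$, and $|Z_t-z_t|\le(1+n^2)d\alpha$.

At each step, jump to an absorbing level $y$ with probability $(Z_t-\mathbf E_tZ_{t+1})/(y-\mathbf E_tZ_{t+1})$, and otherwise follow the tree. This gives a martingale whose put prices tend to those of $Z$ as $y\to\infty$. Keep the martingale and the filtration constant between grid dates. Exercise between these dates is then useless, and the claim follows.

Choose $\Delta$, and then $\alpha$, inverse polynomial in $n$, so that the Hausdorff distance and the rounding error in (1) total less than $\varepsilon/2$. It remains to decide whether the quotes are within $3\varepsilon/2$ of $\mathcal E$.

By Carathéodory's theorem, membership in $\mathcal D_t$ can be tested as follows. Enumerate all $(n+2)$-tuples of lattice points, test each point recursively for membership in $\mathcal D_{t+1}$, and check (3) by linear programming. The last step is possible because (3) confines each $v_a$ to an interval. The recursion has polynomial depth, and each level uses polynomial space. The distance to $\mathcal E$ is tested by the same enumeration. $\square$

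## 3 Encoding random bits by option quotes

### 3.1 Formulation

**Definition 3.1.** *A **specification of size** $Q$, where $Q\ge2$ is an integer, consists of:*

- *positive integers $m,N\le Q$, and numbers $p_1,\dots,p_m\in[1/Q,1-1/Q]$;*
- *a set $U\subset\{1,\dots,m\}$, with $p_i=1/2$ for $i\in U$;*
- *a centred law $\nu$ on $\{-N,\dots,N\}$, with distribution function $\ell\mapsto\nu_\ell$;*
- *a set $\mathcal P$ of pairs $(i,\ell)$ with $1\le i\le m$ and $-N\le\ell<N$, and numbers $\gamma_{i\ell}\in[0,1]$ for these pairs.*

*All numbers are rationals of bit length polynomial in $Q$.*

*A **solution with error** $\beta$ is a random vector $(\xi,\Lambda)\in\{0,1\}^m\times\{-N,\dots,N\}$ such that:*

*(S1) $|\mathbf E\xi_i-p_i|\le\beta$ for all $i$, and $\mathbf E\,\big|\mathbf E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]-\frac12\big|\le\beta$ for $i\in U$;*

*(S2) $|\mathbf P(\Lambda\le\ell)-\nu_\ell|\le\beta$ for all $\ell$;*

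*(S3) $|\mathbf P(\xi_i=1,\Lambda\le\ell)-\gamma_{i\ell}|\le\beta$ for $(i,\ell)\in\mathcal P$.*

*The solution is **exact**, if $\beta=0$ and, in addition, $\mathbf E[\Lambda\mid\xi]=0$.*

Put $\delta=Q^{-B}$, where $B$ is a large fixed integer. We write $O^*(x)$ for a quantity bounded in absolute value by $CQ^Cx$, where $C$ depends on $r$ but not on $B$. Increasing $B$ makes any term $O^*(\delta)$ smaller than a prescribed negative power of $Q$.

**Proposition 3.1.** *For every sufficiently large fixed $B$, a specification can be transformed in time polynomial in $Q$ into a quote list of size $n=\delta^{-3}$ and tolerance $\varepsilon=\delta^2$. Maturities are at most $2$, the spot and strikes are bounded in terms of $r$, and:*

1. *An exact solution yields a model with error at most $\varepsilon$, on a finite space with trivial $\mathcal F_0$.*
2. *A model with error at most $2\varepsilon$ carries a solution with error $O^*(\delta)$. Outside an event of probability $O^*(\delta)$, the vector $\xi$ is a function of the conditional law of $(S_t)_{t\ge1}$ given $\mathcal F_1$.*

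The construction has two phases. Information arrives before date $1$, when the exercise decisions are taken. Just after date $1$, small price moves express this information through the values of European puts.

Each such value will be tested twice. High strikes test when a bit becomes known. Low strikes test how it depends on $\Lambda$. The call quotes force both tests to concern the same random variables.

### 3.2 Construction of the quotes

Fix a rational $\rho\in(1,e^r)$ and an integer $s_0>e^r+2$. Put
$$x[\theta]=\frac{2\rho}{2\rho-\theta},\qquad \kappa[\theta]=\frac{4\rho}{(2\rho-\theta)^2}.$$
Choose an integer $V\ge2$ such that $x[\theta]\le2$, $\kappa[\theta]\le1$ and $\rho+\theta/2<e^r$ for $0\le\theta\le2/V$. These constants depend only on $r$. Let
$$J=3m+1,\qquad W=16m .$$

#### 3.2.1 Put curves after date 1

For a given $(\xi,\Lambda)$, define $0\le z_1\le\dots\le z_J$ by $z_1=\delta W(N+\Lambda)$ and
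$$z_{3i-1}-z_{3i-2}=\delta\xi_i,\qquad z_{3i}-z_{3i-1}=2\delta(1-\xi_i),\qquad z_{3i+1}-z_{3i}=\delta\xi_i .$$
Thus $z_j-z_{j-1}\le\delta b_j$, where $b_{3i}=2$ and $b_{3i\pm1}=1$. Also $z_J\le z^*:=2\delta(WN+m)$.

A bar will denote evaluation at $\xi_i=p_i$ and $\Lambda=0$. The deviations $\tilde z_j=z_j-\bar z_j$ are
$$\tilde z_1=\tilde z_{3i+1}=\delta W\Lambda,\qquad \tilde z_{3i-1}=\delta(W\Lambda+\xi_i-p_i),\qquad \tilde z_{3i}=\delta(W\Lambda-\xi_i+p_i). \tag{4}$$

For $1\le j\le J$, set
$$R_j(v)=\int_V^{v\vee V}z_{\,j\wedge\lceil u-V\rceil}\,du,\qquad
P_j(k)=\begin{cases}kz_j,&0\le k\le1,\\[2pt] (k-1)\Big(1+R_j\big(\tfrac1{k-1}\big)\Big),&k>1.\end{cases}$$

The function $R_j$ is convex and piecewise linear, hence so is $P_j$ on $(1,\infty)$. At $k=1$ the function $P_j$ is continuous. Its left slope there is $z_j$, and its right slope is at least $1-(V+J)z^*$. Finally, $P_j(k)=k-1$ for $k\ge1+1/V$. Therefore $P_j$ is a put curve. These curves increase with $j$, and $R_j=R_J$ on $(0,V+j]$.

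We insert intermediate curves, which will bound the increments of $z$. For $j\ge2$, put
$$\eta_j=\delta b_j(1+\omega),\qquad \omega=2(V+J+1)z^* .$$
Let $P_j'$ equal $P_j$ on $[0,1]$, equal $P_{j-1}$ on $[1+\eta_j,\infty)$, and be linear in between.

On this last interval both $P_{j-1}$ and $P_j$ are linear, so $P_{j-1}\le P_j'\le P_j$. The slope of $P'_j$ there is at most that of $P_{j-1}$, and at least
$$1-(V+J)z^*-\frac1{1+\omega}\ \ge\ z^* .$$
Hence $P_j'$ is also a put curve.

Next, define $4m$ test points by
$$(v_{4i-3},\,v_{4i-2},\,v_{4i-1},\,v_{4i})=\big(V+3i-1,\ V+3i-\tfrac12,\ V+3i,\ V+3i+1\big),$$
and put $k_s=1+1/v_s$. Let $P^s$ be obtained from $P_J$ by replacing it with its chord on $[0,k_s]$. On that interval,
$$P^s(k)=k\,\frac{1+R_J(v_s)}{1+v_s}. \tag{5}$$

We have an increasing sequence of put curves
$$P_1\le P_2'\le P_2\le\dots\le P_J'\le P_J\le P^{4m}\le\dots\le P^1 . \tag{6}$$
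Assign to them, in this order, the consecutive multiples of $1/n$ after date $1$. Call these maturities $T_j$, $T'_j$ and $T^s$ respectively. They are all $1+O^*(\delta^3)$. Each curve is affine in $(\xi,\Lambda)$. We denote the barred curve at maturity $T$ by $\bar P_T$.

#### 3.2.2 Exercise dates before date 1

For $1\le s\le4m$, put
$$\theta_s=\frac{1+\bar R_J(v_s)}{1+v_s},\qquad \kappa_s=\kappa[\theta_s],\qquad g_s=\frac{\kappa_s}{1+v_s},$$
and let $\theta_{4m+1}=0$. Since $\bar R_J(v_s)=O^*(\delta)$, the $\theta_s$ lie in $[0,2/V]$ and decrease, with gaps at least $\frac14(V+J+1)^{-2}$.

Write $\rho_t=e^{r(1-t)}$. For $1\le s\le4m+1$, let $t_s$ be the solution of $\rho_t=\rho+\theta_s/2$, rounded to the grid of mesh $1/n$. Put $t_0=0$ and $t_*=t_{4m+1}$. Then $0<t_1<\dots<t_*<1$.

Define a nonincreasing step function by
$$x(t)=s_0\ \text{ on }[0,t_1),\qquad x(t)=x[\theta_s]\ \text{ on }[t_s,t_{s+1}),\qquad x(t)=1\ \text{ on }[t_*,1].$$
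If the discounted price follows $x$, the exercise value of a put with strike $\kappa e^r$ is the positive part of
$$a_t(\kappa)=\kappa\rho_t-x(t).$$

A direct computation gives
$$\kappa[\theta]\Big(\rho+\frac{\theta'}2-\theta\Big)-x[\theta']=-\frac{2\rho\,(\theta-\theta')^2}{(2\rho-\theta)^2(2\rho-\theta')} .$$
Consequently there is $\mu>0$, with $1/\mu=O^*(1)$, such that for $1\le s\le4m$,
$$a_t(\kappa_s)-\kappa_s\theta_s\quad\begin{cases}=O^*(\delta^3),&t=t_s,\\ \le O^*(\delta^3),&t\in[t_s,t_{s+1}),\\ \le-\mu,&\text{otherwise.}\end{cases} \tag{7}$$
Thus each strike $\kappa_s$ selects its own exercise date.

For $|y|\le N$ we also use the lower strikes
$$\kappa_{j,y}=\frac1{\rho-u_{j,y}},\qquad u_{j,y}=\bar z_j+\delta Wy .$$
They equal $\kappa[0]+O^*(\delta)$. The same identity gives
$$a_t(\kappa_{j,y})<0\ \text{ for }t<t_*,\qquad a_t(\kappa_{j,y})=\kappa_{j,y}\,(\rho_t-\rho+u_{j,y})\ \text{ for }t\ge t_* . \tag{8}$$

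#### 3.2.3 The list

**Calls.** Through (1), we prescribe the following European put prices.

- For $0\le s\le4m+1$, the price is $s_0-x(t_s)$ at maturity $t_s$ and discounted strike $s_0$. The automatic case $s=0$ is omitted.
- For $0\le s\le4m+1$, the price is $0$ at maturity $t_s'$ and discounted strike $x(t_s)$. Here $t_s'=t_{s+1}-1/n$, except that $t'_{4m+1}=1$.
- At each maturity $T$ of (6), the price is $\bar P_T(k)$. Here $k$ ranges over $1$, the $1+\eta_j$, the $k_s$, the $\kappa_s$, and the $\kappa_{j,y}$ used below.

**American puts.** Let $\varphi(y)=\int(y-\lambda)^+\nu(d\lambda)$. For each pair $(T,\kappa)$ in the table, we quote the put with maturity $T$ and strike $\kappa e^r$ at $\bar P_T(\kappa)$ plus the indicated premium.

| $(T,\kappa)$ | Range | Premium |
|---|---|---|
| $(T^s,\kappa_s)$ | $s=4i-3$, $i\in U$ | $0$ |
| $(T^s,\kappa_s)$ | $s=4i-2$, $1\le i\le m$ | $g_s\,\delta\,p_i(1-p_i)/2$ |
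| $(T^s,\kappa_s)$ | $s\in\{4i-1,4i\}$, $1\le i\le m$ | $0$ |
| $(T_1,\kappa_{1,y})$ | $y\in\frac14\mathbb Z$, $-N\le y\le N$ | $\kappa\,\delta\,W\varphi(y)$ |
| $(T_{3i+1},\kappa_{3i+1,y})$ | $(i,\ell)\in\mathcal P$, $y=\ell+\frac12$ | $\kappa\,\delta\,W\varphi(y)$ |
| $(T_{3i},\kappa_{3i,y})$ | $(i,\ell)\in\mathcal P$, $y=\ell+\frac12$ | $\kappa\,\delta\,\big(W\varphi(y)+\gamma_{i\ell}-p_i\nu_\ell\big)$ |

Finally, round all strikes and quotes to multiples of $1/n$. This changes the error of every model by $O(\delta^3)$. There are $O^*(1)$ options, and the list is computable in polynomial time.

### 3.3 Proof of Proposition 3.1

All stopping times below take values in the grid of mesh $1/n$ in $[0,1]$. We first compute the early exercise premium
$$\Pi(T,\kappa)=A(T,\kappa e^r)-\mathbf E\,(\kappa-X_T)^+ .$$

**Lemma 2.** *Suppose that a model matches the call quotes within $\beta$, where $\beta\ge\delta^3$. Then, uniformly in $\tau$,*
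$$\mathbf E\,|X_\tau\wedge s_0-x(\tau)|=O^*(\beta). \tag{9}$$
*For $0\le\kappa\le1$ and every maturity $T$ of (6),*
$$\Pi(T,\kappa)=\sup_\tau\mathbf E\,\big(a_\tau(\kappa)-\mathbf E_\tau(\kappa-X_T)^+\big)^++O^*(\beta). \tag{10}$$

*Proof.* Suppose first that $t_s\le\tau\le t_s'$. The call quotes and optional sampling give
$$\mathbf E\,(x(t_s)-X_\tau)^+=O(\beta),\qquad \mathbf E[X_\tau\wedge s_0]\le x(t_s)+O(\beta).$$
Together these give (9). For a general $\tau$, apply this to $(\tau\vee t_s)\wedge t'_s$ and sum over $s$.

Since $\kappa\rho_t\le s_0$, estimate (9) allows us to replace the exercise payoff up to date $1$ by $a_t(\kappa)^+$. Put $Y_t=\mathbf E_t(\kappa-X_T)^+$. The value at date $1$ of continuing is at most $Y_1$, by Jensen's inequality. It is at least $Y_1-r(T-1)$, by waiting until $T$.

Up to $O^*(\beta)$, the holder therefore chooses between $a_t(\kappa)^+$ at a grid date and the final payoff $Y_1$. Subtracting the nonnegative martingale $Y$ gives (10). $\square$

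#### 3.3.1 From an exact solution to a model

Draw an exact solution $(\xi,\Lambda)$. Up to date $1$, let $X$ follow $x$, except that at each downward step it may instead jump to the absorbing level $\delta^{-3}$. Choose these jumps independently of $(\xi,\Lambda)$, with the probabilities that make $X$ a martingale. Their total probability is at most $s_0\delta^3$.

Reveal $\xi_i$ at date $t_{4i-2}$, and reveal $\Lambda$ at date $t_*$. After date $1$, if absorption has not occurred, follow a finite martingale whose conditional put curves are (6). Take the filtration generated by these revelations and by $X$.

The curves (6) are affine in $(\xi,\Lambda)$, so the calls are matched within $O^*(\delta^3)$. We now use (10), neglecting errors $O^*(\delta^3)$.

For the put $(T^s,\kappa_s)$, formula (5) gives the conditional European value
$$\kappa_s\theta_s+g_s\,\mathbf E_t\big[R_J(v_s)-\bar R_J(v_s)\big].$$
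The second term is $O^*(\delta)$. By (7), only the dates in $[t_s,t_{s+1})$ matter. No information arrives inside this interval, so the best date is $t_s$.

Use (4) and $\mathbf E[\Lambda\mid\xi]=0$. Given $\xi$, the conditional means of $R_J(v_s)-\bar R_J(v_s)$ at the four test points of bit $i$ are
$$\delta(\xi_i-p_i),\qquad \tfrac12\delta(\xi_i-p_i),\qquad 0,\qquad 0 .$$
For $i\in U$, the first of these has conditional mean zero at date $t_{4i-3}$. The second is known at date $t_{4i-2}$, and its negative part has mean $\delta p_i(1-p_i)/2$. This gives the first three rows of the table.

For the put $(T_j,\kappa_{j,y})$, formula (8) shows that the best date is $t_*$. The premium is $\kappa_{j,y}\mathbf E(\delta Wy-\tilde z_j)^+$. For $y=\ell+\frac12$,
$$\big(W(y-\Lambda)+\xi_i-p_i\big)^+=\big(W(y-\Lambda)+\xi_i-p_i\big)\mathbf 1_{\Lambda\le\ell}.$$
With (4), this gives the last three rows.

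The error of the model is $O^*(\delta^3)\le\varepsilon$, which proves assertion 1.

#### 3.3.2 From a model to a solution

Consider an arbitrary model with error at most $2\varepsilon$. For numbers or random variables, write $Y\approx Y'$ if $\mathbf E|Y-Y'|=O^*(\delta^2)$. This relation is preserved by conditioning at any stopping time.

**Step 1: consequences of the call quotes.** Put
$$G(v,x)=\max\{v(1-x),-1\}=v\,(1+1/v-x)^+-1,$$
and define
$$\zeta_j=\mathbf E_1(1-X_{T_j})^+,\qquad \Gamma_s=\mathbf E_1\,G(v_s,X_{T_J}).$$
Their deviations $\tilde\zeta_j=\zeta_j-\bar z_j$ and $\tilde\Gamma_s=\Gamma_s-\bar R_J(v_s)$ have means $O^*(\delta^2)$.

We use three nonnegative quantities:
$$\mathbf E_1(k-X_{T'})^+-\mathbf E_1(k-X_T)^+\qquad(1\le T\le T'), \tag{11}$$
$$\tfrac\kappa k\,(k-X_T)^+-(\kappa-X_T)^+\qquad(\kappa\le k), \tag{12}$$
$$(v-v')(1-X_T)^+-G(v,X_T)+G(v',X_T)\qquad(v'\le v). \tag{13}$$
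Whenever the prescribed European prices give one of them mean zero, it is $\approx0$.

We have $\bar P_j(1)=\bar P_j'(1)$ and $\bar P'_j(1+\eta_j)=\bar P_{j-1}(1+\eta_j)$. By (11),
$$\zeta_j\approx\mathbf E_1(1-X_{T_j'})^+\le\mathbf E_1(1+\eta_j-X_{T'_j})^+\approx\mathbf E_1(1+\eta_j-X_{T_{j-1}})^+\le\zeta_{j-1}+\eta_j .$$
Since $\eta_j\approx\delta b_j$, we obtain
$$\zeta_j\ge\zeta_{j-1},\qquad(\zeta_j-\zeta_{j-1}-\delta b_j)^+\approx0 . \tag{14}$$

Take test points $v'\le v$ in $[V+j-1,V+j]$. The prescribed mean of (13) at $T_j$ is zero. Moreover $\bar R_j=\bar R_J$ at both points, so (11) lets us replace $T_j$ by $T_J$ in the conditional expectations of $G$. Hence
$$\tilde\Gamma_{4i}-\tilde\Gamma_{4i-1}\approx\tilde\zeta_{3i+1},\qquad
\tilde\Gamma_{4i-1}-\tilde\Gamma_{4i-3}\approx2\big(\tilde\Gamma_{4i-1}-\tilde\Gamma_{4i-2}\big)\approx\tilde\zeta_{3i}. \tag{15}$$

Finally, apply (12) with $k=1$ at $T_j$, and with $k=k_s$ at $T^s$. In the second case, also use (11) between $T_J$ and $T^s$. For the quoted strikes, this gives
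$$\mathbf E_1(\kappa_{j,y}-X_{T_j})^+\approx\kappa_{j,y}\zeta_j,\qquad
\mathbf E_1(\kappa_s-X_{T^s})^+\approx\kappa_s\theta_s+g_s\tilde\Gamma_s . \tag{16}$$

**Step 2: the high strikes determine the bits.** We claim that
$$g_s\,\mathbf E\big(\mathbf E_{t_s}\tilde\Gamma_s\big)^--O^*(\delta^2)\ \le\ \Pi(T^s,\kappa_s)\ \le\ g_s\,\mathbf E\big(\mathbf E_{t_{s+1}}\tilde\Gamma_s\big)^-+O^*(\delta^2). \tag{17}$$
The lower bound follows from (7), (10) and (16), with $\tau=t_s$.

For the upper bound, convexity of $G(v_s,\cdot)$ gives
$$\Gamma_s\ge G(v_s,X_1)\ge-v_s\,|X_1\wedge s_0-1| .$$
Thus $\Gamma_s^-\approx0$ by (9). Since $g_s\bar R_J(v_s)<\mu$, the event $\{\tau\ge t_{s+1}\}$ contributes only $O^*(\delta^2)$ to (10). On its complement, use (7) and Jensen's inequality. This proves (17).

If the quoted premium at $(T^s,\kappa_s)$ is zero, then (17) and $\mathbf E\tilde\Gamma_s\approx0$ yield
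$$\mathbf E_{t_s}\tilde\Gamma_s\approx0 . \tag{18}$$

Fix $i$, and put
$$h_i=1\wedge\frac{\zeta_{3i+1}-\zeta_{3i}}\delta,\qquad f_i=\mathbf E_{t_{4i-1}}h_i .$$
Both variables lie in $[0,1]$. By (14),
$$\tilde\zeta_{3i+1}-\tilde\zeta_{3i}\approx\delta(h_i-p_i). \tag{19}$$
In particular $\mathbf Ef_i=p_i+O^*(\delta)$.

Condition (15) at date $t_{4i-1}$, and use (18) for $s=4i-1$ and $s=4i$. This gives $\mathbf E_{t_{4i-1}}\tilde\zeta_{3i+1}\approx0$, and then
$$\mathbf E_{t_{4i-1}}\tilde\Gamma_{4i-3}\approx2\,\mathbf E_{t_{4i-1}}\tilde\Gamma_{4i-2}\approx\delta(f_i-p_i). \tag{20}$$
The quote for $s=4i-2$ and the upper bound in (17) now imply
$$\mathbf E\,(p_i-f_i)^+\ge p_i(1-p_i)-O^*(\delta).$$

For $f,p\in[0,1]$, we have
$$p(1-f)-(p-f)^+\ge p(1-p)\min(f,1-f).$$
Therefore $\mathbf E\min(f_i,1-f_i)=O^*(\delta)$. Define $\xi_i=\mathbf 1_{f_i>1/2}$. This bit is $\mathcal F_{t_{4i-1}}$-measurable, and since $0\le h_i\le1$,
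$$\mathbf E|h_i-\xi_i|=\mathbf E|f_i-\xi_i|=O^*(\delta). \tag{21}$$

For $i\in U$, condition (20) at date $t_{4i-3}$ and use (18). We obtain
$$\mathbf E\,\big|\mathbf E_{t_{4i-3}}\xi_i-\tfrac12\big|=O^*(\delta).$$
The earlier bits are known at that date, so (S1) holds.

By (21), $\xi_i=\mathbf 1_{h_i>1/2}$ outside an event of probability $O^*(\delta)$. Since $h_i$ is a function of the conditional law of future prices given $\mathcal F_1$, the last statement of assertion 2 follows.

**Step 3: the low strikes determine $\Lambda$.** In an arbitrary model, information may continue to arrive during $[t_*,1]$. The quotes therefore need not determine the law of $\mathbf E_t\zeta_1$ at any single date. The Max-Plus martingale supplies a variable whose law they do control.

Apply Lemma 1 to the bounded supermartingale
$$Z_t=\rho_t-\rho-\mathbf E_t\zeta_1$$
on the grid in $[t_*,1]$. Define $\Lambda'$ by $M=-(\bar z_1+\delta W\Lambda')$, so that $M+u_{1,y}=\delta W(y-\Lambda')$. By (8), (10) and (16),
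$$\frac{\Pi(T_j,\kappa_{j,y})}{\kappa_{j,y}}\approx\sup_{\tau\ge t_*}\mathbf E\,\Big(Z_\tau+u_{1,y}+\mathbf E_\tau\big[\tilde\zeta_1-\tilde\zeta_j\big]\Big)^+ . \tag{22}$$

For $j=1$, the two bounds of (2) coincide. The quotes give
$$\mathbf E\,(y-\Lambda')^+=\varphi(y)+O^*(\delta)\qquad\big(y\in\tfrac14\mathbb Z,\ |y|\le N\big).$$
The function $\varphi$ has slope $\nu_\ell$ on $[\ell,\ell+1]$. Taking difference quotients on the first and last quarters of this interval, we get, for $-N\le\ell<N$,
$$\nu_\ell-O^*(\delta)\le\mathbf P\big(\Lambda'\le\ell+\tfrac14\big)\le\mathbf P\big(\Lambda'<\ell+\tfrac34\big)\le\nu_\ell+O^*(\delta). \tag{23}$$
Let $\Lambda$ be $\lfloor\Lambda'+\frac12\rfloor$, truncated to $[-N,N]$. Then (S2) holds.

Now take $(i,\ell)\in\mathcal P$, $y=\ell+\frac12$ and $j\in\{3i,3i+1\}$. We have $\sum_{l=2}^Jb_l=4m=W/4$. By (14), there is a random variable $H_j\approx\tilde\zeta_1-\tilde\zeta_j$ with $|H_j|\le\delta W/4$.

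In (2) with $H=H_j$, the integrands of the two outer terms agree unless $|\Lambda'-y|<1/4$. On that event they differ by at most $\delta W/2$, and by (23) the event has probability $O^*(\delta)$. Thus (22) becomes
$$\frac{\Pi(T_j,\kappa_{j,y})}{\kappa_{j,y}}\approx\delta W\varphi(y)+\mathbf E\big[(\tilde\zeta_1-\tilde\zeta_j)\mathbf 1_{\Lambda\le\ell}\big].$$
Subtract the relations for the two values of $j$, and use the last two rows of the table:
$$\mathbf E\big[(\tilde\zeta_{3i+1}-\tilde\zeta_{3i})\mathbf 1_{\Lambda\le\ell}\big]\approx\delta(\gamma_{i\ell}-p_i\nu_\ell).$$
Together with (19), (21) and (S2), this gives (S3) with error $O^*(\delta)$. Proposition 3.1 is proved. $\square$

## 4 Application: size of models and hardness of calibration

Call a coordinate of a random binary vector *fair* if it is uniform given the preceding coordinates. We shall use the following observation.

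**Remark 4.1.** Under (S1), replace the conditional probabilities of the coordinates in $U$ by $1/2$, and keep the other conditional probabilities. Coupling the two laws one coordinate at a time shows that their total variation distance is at most $m\beta$.

### 4.1 A particular case: independent bits

*Proof of Theorem 2.2.* Take $U=\{1,\dots,m\}$, $N=1$, $\mathcal P=\emptyset$ and $Q=m+1$, and let $\nu$ be concentrated at $0$. Independent uniform bits, with $\Lambda=0$, form an exact solution. Proposition 3.1 gives the first assertion.

Consider a model with error at most $2\varepsilon$. By Proposition 3.1 and Remark 4.1, the law of $\xi$ is within $O^*(\delta)$ of the uniform law on $\{0,1\}^m$.

Suppose that the conditional law of future prices takes $D$ values. Then $\xi$ belongs to a set of at most $D$ points with probability $1-O^*(\delta)$. Hence $D\,2^{-m}\ge1-O^*(\delta)\ge1/2$. $\square$

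### 4.2 The general case

We use Shamir's theorem [Sha92, She92] in its standard form: *every language in PSPACE has an interactive proof with a polynomial-time verifier, public coins, perfect completeness, and soundness error at most $1/2$.*

Express the verifier's final computation by a 3-CNF formula, using the Cook–Levin construction and placing the auxiliary variables last. For a fixed language in PSPACE, this transforms an input, in polynomial time, into a formula with ordered variables. Some of the variables are designated as coins, and the following alternative holds.

- For a positive input, some law with fair coins satisfies the formula almost surely.
- For a negative input, every law with fair coins violates it with probability at least $1/2$.

Indeed, a law with fair coins is the same thing as a randomized strategy for the prover.

We may assume that there are $c=2^b$ clauses, each on three distinct variables. Append $b$ coins which select a clause, and call the resulting vector $y$. Final random checks of this kind appear in [CFLS97].

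Partition the cube into $8c$ cells, according to the selected clause and the values of its three variables. Each cell is a subcube of codimension $b+3$. Number the cells from $1$ to $8c$, the first $7c$ being those where the selected clause holds, and let $\lambda(y)$ be the number of the cell containing $y$.

For a positive input, some law with fair coins has $\lambda\le7c$ almost surely. For a negative input, every such law satisfies
$$\mathbf P(\lambda>7c)\ge\frac1{2c}. \tag{24}$$

The quotes must be computed without knowing a winning strategy. The next lemma makes the required marginals independent of that strategy. Its Fourier correction is an idea of Alon, Goldreich and Mansour [AGM03].

Let $\mathcal S$ consist of all nonempty sets of coordinates that are contained in the fixed coordinates of some cell, together with one further coordinate. This family has polynomial size. Put $p=1/(1+|\mathcal S|)$.

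**Lemma 3.** *For every law $\sigma$ with fair coins, there is a law $\sigma'$ with fair coins such that each pair $(y_i,\lambda(y))$ has the same distribution under $p\sigma+(1-p)\sigma'$ as under the uniform law.*

*Proof.* Put $\chi_I(y)=\prod_{i\in I}(2y_i-1)$ and $\hat\sigma(I)=\int\chi_I\,d\sigma$. Coordinate $i$ is fair exactly when $\hat\sigma(I)=0$ for all $I$ with $\max I=i$.

Let $\sigma'$ have density
$$1-\frac1{|\mathcal S|}\sum_{I\in\mathcal S}\hat\sigma(I)\chi_I$$
with respect to the uniform law. This density is nonnegative and has mean $1$, and the coins remain fair. The Fourier coefficients of the mixture vanish on $\mathcal S$. The indicator of a cell, and its product with $y_i$, are linear combinations of $1$ and of the $\chi_I$ with $I\in\mathcal S$. $\square$

*Proof of Theorem 2.1.* By Proposition 2.1, only hardness remains to be proved.

We form a specification for the vector $\xi=(\xi_1,y)$, where $\xi_1$ is an additional first bit. Take $p_1=p$, take all other $p_i$ equal to $1/2$, and let $U$ be the set of coins. Put $N=8c$, and let $\nu$ be uniform on $\{\pm1,\dots,\pm8c\}$.

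For every bit of $y$, include all thresholds $\ell$ in $\mathcal P$. Compute $\gamma_{i\ell}$ as though $y$ were uniform and $\Lambda=\pm\lambda(y)$, with an independent uniform sign. For the first bit, include only
$$\gamma_{1,-7c-1}=0,\qquad\gamma_{1,7c}=p . \tag{25}$$
This specification has polynomial size and is computable in polynomial time. Apply Proposition 3.1 to it.

*Positive input.* Let $\sigma$ be a law with fair coins under which $\lambda\le7c$ almost surely. Draw $\xi_1$ with mean $p$. Draw $y$ from $\sigma$ if $\xi_1=1$, and from the law $\sigma'$ of Lemma 3 otherwise. Set $\Lambda=\pm\lambda(y)$, with an independent uniform sign. This is an exact solution, so a finite model has error at most $\varepsilon$.

*Negative input.* Suppose that $\mathrm{err}<2\varepsilon$. Then there is a solution with error $\beta=O^*(\delta)$.

Fix a nonzero value $\ell$ of $\Lambda$, and a coordinate fixed by the cell $|\ell|$. Take differences of consecutive thresholds in (S2) and (S3), using (S1) when $\ell=N$. This shows that the probability that $\Lambda=\ell$ and this coordinate has the wrong value is at most $4\beta$. Also $\mathbf P(\Lambda=0)\le2\beta$. Therefore
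$$\mathbf P\big(|\Lambda|\ne\lambda(y)\big)=O^*(\delta).$$
By (25) and (S1), $\mathbf P(\xi_1=1,\,|\Lambda|>7c)\le3\beta$. Hence
$$\mathbf P\big(\xi_1=1,\ \lambda(y)>7c\big)=O^*(\delta). \tag{26}$$

Now make the coins exactly fair, as in Remark 4.1. This preserves (26) and the law of $\xi_1$. The coins remain fair conditionally on $\xi_1=1$, so by (24) the probability in (26) is at least $(p-\beta)/(2c)$.

Since $p\ge1/Q$ and $c\le Q$, this is a contradiction when $B$ is large enough. Thus $\mathrm{err}\ge2\varepsilon$. $\square$

## 5 Conclusion

At one maturity, the Max-Plus martingale summarizes American prices by a single law. Across maturities, American and European prices together also constrain when information is revealed. On one stock with a constant positive interest rate, these constraints can express every problem in PSPACE, and they can force a calibrated Markov model to have exponentially many states.

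Our construction uses calls as well as puts, and a number of maturities that grows with the problem. It does not determine the complexity for puts alone or for a fixed number of maturities.

## References

[AGM03] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters* 88, 2003.

[BEK04] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *The Annals of Probability* 32, 2004.

[BF03] P. Bank and H. Föllmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. *Paris-Princeton Lectures on Mathematical Finance 2002*, Springer, 2003.

[BP02] D. Bertsimas and I. Popescu. On the relation between option and stock prices: a convex optimization approach. *Operations Research* 50, 2002.

[BPa14] M. Braverman and K. Pasricha. The computational hardness of pricing compound options. *Innovations in Theoretical Computer Science*, 2014.

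[BZ19] E. Bayraktar and Z. Zhou. No-arbitrage and hedging with liquid American options. *Mathematics of Operations Research* 44, 2019.

[CFLS97] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26, 1997.

[CH16] A. M. G. Cox and C. Hoeggerl. Model-independent no-arbitrage conditions on American put options. *Mathematical Finance* 26, 2016.

[CM05] P. Carr and D. B. Madan. A note on sufficient conditions for no arbitrage. *Finance Research Letters* 2, 2005.

[CRW20] S. N. Cohen, C. Reisinger and S. Wang. Detecting and repairing arbitrage in traded option prices. *Applied Mathematical Finance* 27, 2020.

[DH07] M. H. A. Davis and D. G. Hobson. The range of traded option prices. *Mathematical Finance* 17, 2007.

[EKM06] N. El Karoui and A. Meziou. Constrained optimization with respect to stochastic dominance: application to portfolio insurance. *Mathematical Finance* 16, 2006.

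[EKM08] N. El Karoui and A. Meziou. Max-Plus decomposition of supermartingales and convex order. Application to American options and portfolio insurance. *The Annals of Probability* 36, 2008.

[HN16] D. Hobson and A. Neuberger. On the value of being American. arXiv:1604.02269, 2016.

[HNo19] D. Hobson and D. Norgilas. Robust bounds for the American put. *Finance and Stochastics* 23, 2019.

[Kel72] H. G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. *Mathematische Annalen* 198, 1972.

[Pap85] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, 1985.

[Sha92] A. Shamir. IP = PSPACE. *Journal of the ACM* 39, 1992.

[She92] A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM* 39, 1992.

[Str65] V. Strassen. The existence of probability measures with given marginals. *The Annals of Mathematical Statistics* 36, 1965.
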